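# Maximal Shadows of Polars of Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many vertices can a 2-dimensional projection ("shadow") of the polar $C_d(n)^\Delta$ of a cyclic polytope have, if both the realization and the projection may be chosen freely? For even $d\ge4$, Amenta and Ziegler gave the bound $O(n^{d/2-1})$. We show that the true exponent is sublinear in $d$, but still grows at least like a power of $d$:

- for fixed $d$, every shadow of every realization has $O(n^{c\sqrt d\,\log^{3/2}d})$ vertices, where $c$ is an absolute constant,
- for fixed $L\ge2$ and $d\ge 2L^3$, suitable realizations (not necessarily on the moment curve) have shadows with $\Omega(n^{L/2})$ vertices, and
- if $n$ is polynomial in $d$, then every shadow of every realization has at most $2^{O(\sqrt d\,\log^{5/2}d)}$ vertices.

Thus the polytopes that attain McMullen's upper bound cannot be deformed, as cubes can, into exponential examples for the shadow vertex rule. Whether the exponent is closer to $d^{1/3}$ or to $d^{1/2}$ remains open.

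## 1 Introduction

In 1999, Jonathan Shewchuk asked:

> "Consider a line passing through a tetrahedralization. What is the (asymptotically) largest number of tetrahedra the line can intersect?" (quoted in [1])

Amenta's answer went through the number of facets of a polytope that a plane can cut. By polarity, this is the number of vertices of a 2-dimensional projection, or *shadow*, of the polar polytope. It also bounds the number of pivots of the simplex algorithm with the shadow vertex rule. For $d$-polytopes with $n$ facets the maximum is $\Theta(n^{\lfloor d/2\rfloor})$ in *constant dimension*, by the deformed products of Amenta & Ziegler [2]; see also Shewchuk [12]. In the *diagonal case* $n=2d$ it is at least $2^d$, by the deformed cubes of Murty [9] and Goldfarb [6].

The polars of cyclic polytopes are natural candidates for large shadows, since they have the largest possible number of vertices. Let $H_{\rm cyc}(d,n)$ be the maximal number of vertices of a shadow of a polytope that is combinatorially equivalent to $C_d(n)^\Delta$.

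**Theorem 1.1 (Amenta & Ziegler [2, Sect. 5.4])**
*For fixed even $d\ge4$ one has $H_{\rm cyc}(d,n)=O(n^{d/2-1})$. Furthermore, $3n-10\le H_{\rm cyc}(4,n)\le 3n$.*

We know of no published improvement of these bounds. In two related problems, sections do attain the evident upper bounds:

- plane sections of $d$-dimensional zonotopes with $n$ zones can have $\Theta(n^{d-1})$ edges, by Rörig, Witte & Ziegler [10], and
- cyclic polytopes maximize the number of vertices of a hyperplane section, by De Loera, Lopez-Campos & Torres [4].

So one may ask whether the loss of a single factor $n$ in Theorem 1.1 is all that happens. It turns out that almost the whole exponent is lost. (Logarithms are to base 2.)

**Theorem 1.2 (All shadows are small)**
*There is an absolute constant $c$ such that for all $n>d\ge4$,*
$$H_{\rm cyc}(d,n)\ \le\ n^{c\sqrt{d\log n}\,\log d},$$
*and such that for every fixed $d\ge 4$,*
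$$H_{\rm cyc}(d,n)\ =\ O\big(n^{c\sqrt d\,\log^{3/2}d}\big).$$

There is no assumption on the realization, on the projection, or on the size of the coordinates. In particular, in the diagonal case the shadow vertex rule makes at most $2^{O(\sqrt d\log^{5/2}d)}$ pivots on these polytopes, for any projection in general position. Our constant $c$ is large, so the theorem improves on Theorem 1.1 only in high dimensions.

On the other hand, the exponent is not bounded, nor even polylogarithmic in $d$.

**Theorem 1.3 (Some shadows are large)**
*For fixed integers $L\ge2$ and $d\ge2L^3$,*
$$H_{\rm cyc}(d,n)\ =\ \Omega(n^{L/2}).$$

Together the two theorems give, for $d\ge16$,
$$\tfrac12\big\lfloor (d/2)^{1/3}\big\rfloor\ \le\ \liminf_{n\to\infty}\frac{\log H_{\rm cyc}(d,n)}{\log n}\ \le\ \limsup_{n\to\infty}\frac{\log H_{\rm cyc}(d,n)}{\log n}\ \le\ c\sqrt d\,\log^{3/2}d .$$
We have not been able to close this gap. We also do not know whether the lower bound can be attained with all vertices on the moment curve.

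The geometric input for Theorem 1.2 is a "Patchwork Lemma" (Section 3), which compares many representations of a single point of a cyclic polytope. Section 4 turns it into a count by an entropy argument. The construction for Theorem 1.3 (Section 5) uses widely separated scales, as deformed products do. It combines them with the Cayley embedding [7] and with *interference alignment*, an idea from information theory due to Cadambe & Jafar [3] and, in the real form used here, to Motahari et al. [8].

## 2 Some Preliminaries

### 2.1 Shadows and Sections

We write $[n]=\{1,\dots,n\}$, and refer to [15] for polytopes. A *cyclic polytope* is any polytope that is combinatorially equivalent to the convex hull of points on the moment curve.

By polarity, $H_{\rm cyc}(d,n)$ is the maximal number of edges of a polygon $Q=F\cap P$, where $P$ is a cyclic $d$-polytope with $n$ vertices and $F$ is a 2-flat that meets its interior. A small perturbation of $F$ moves $Q$ only slightly, so it does not decrease the number of edges. For upper bounds we may thus assume that $F$ is *generic*: it misses the convex hull of any $d-2$ vertices.

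**Lemma 2.1** *For odd $d\ge5$ one has $H_{\rm cyc}(d,n)\le2H_{\rm cyc}(d-1,n-1)$.*

**Proof.** By Gale's evenness criterion, every facet of $C_d(n)$ contains the first or the last vertex, and both vertex figures are of type $C_{d-1}(n-1)$. So two facets of type $C_{d-1}(n-1)^\Delta$ contain all vertices of the polar. Every vertex of its shadow is a vertex of the shadow of one of them. □

### 2.2 Positive Sequences

A sequence of vectors that spans $\mathbb R^{d+1}$ is *positive* (resp. *nonnegative*) if all its maximal minors, with the columns in the given order, are positive (resp. nonnegative).

A positive sequence has the oriented matroid of the moment curve. Hence it generates the cone over a cyclic polytope, with facets given by Gale's criterion. Conversely, Sturmfels [13] proved that for even $d$ the vertices of every cyclic $d$-polytope lie on a curve of order $d$. In suitable homogeneous coordinates they thus form a positive sequence.

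**Lemma 2.2**
(i) *For even $d$, a new vector can be inserted into a positive sequence at any position so that the sequence stays positive.*
(ii) (Whitney [14]) *Every nonnegative sequence is a limit of positive sequences.*

**Proof.** (i) Cyclic shifts preserve positivity, since $d$ is even. So it suffices to append a vector to $v_1,\dots,v_n$, and $\sum_{k=0}^{n-1}(-\varepsilon)^kv_{n-k}$ works for small $\varepsilon>0$.

(ii) Replace $v_j$ by $\sum_i\varepsilon^{(i-j)^2}v_i$. All minors of the matrix $(\varepsilon^{(i-j)^2})$ are positive for $0<\varepsilon<1$, so the Cauchy–Binet formula applies. □

## 3 Patchworks

In this section and the next, $d=2m\ge4$, and $P$ is a cyclic polytope given by a positive sequence $v_1,\dots,v_n$. A set $S\subseteq[n]$ *carries* a point $z$ if $z\in\operatorname{conv}\{v_x:x\in S\}$. A *mark* is a pair $a<b$ in $[n]$. Its *interior* is the set of integers strictly between $a$ and $b$, which may be empty.

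**Lemma 3.1 (Patchwork Lemma)**
*Let $z\in P$ be a point that is not carried by $d-2$ vertices. Partition $[n]$ into $g\ge2$ consecutive intervals $A_1,\dots,A_g$, and let $S_1,\dots,S_g$ be sets that carry $z$. Take $h$ marks with pairwise disjoint interiors. Let $U$ be the set of their endpoints, and $I$ the union of their interiors. Suppose that for all $i$ and all $x\in S_i\setminus U$,*
$$x\in I\quad\Longleftrightarrow\quad x\in A_i. \tag{1}$$
*Then $g+h\ge m+2$.*

**Proof.** Assume that $g+h\le m+1$. Using Lemma 2.2(i), we select $d+2$ vectors:

- Take the $2h$ endpoints of the marks. If a vertex occurs repeatedly, replace its extra copies by new vectors inserted directly behind it.
- Insert two new vectors directly in front of each $A_i$.
- Append $2(m+1-g-h)$ new vectors at the end.

Call these vectors $w_1,\dots,w_{d+2}$, in order. For $x\notin U$, the number of them that precede $v_x$ is odd exactly if $x\in I$.

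The unique linear dependence of the $w_a$ has the form $\sum_a(-1)^a\lambda_aw_a=0$ with all $\lambda_a>0$. Hence for $a<b$ there is a linear function $\varphi_{ab}$ with
$$\varphi_{ab}(w_a)=(-1)^{a-1}/\lambda_a,\qquad \varphi_{ab}(w_b)=(-1)^b/\lambda_b,$$
which vanishes on the other $d$ vectors. These functions satisfy $\varphi_{ab}+\varphi_{bc}=\varphi_{ac}$.

Evaluation at $w_a$ shows that $\varphi_{ab}(v)$ is a positive multiple of the determinant of $v$ followed by those $d$ vectors. So for $x\notin U$, the value $\varphi_{ab}(v_x)$ is positive if the statements "$x\in I$" and "$v_x$ lies between $w_a$ and $w_b$" are both true or both false. Otherwise it is negative.

Let $w_{a_i}$ be the vector directly in front of $A_i$. Put $\psi_i:=\varphi_{a_ia_{i+1}}$ for $i<g$, and $\psi_g:=-\varphi_{a_1a_g}$. By (1), $\psi_i$ is positive on $S_i\setminus U$, and it vanishes on $U$. Thus $\psi_i(z)\ge0$. Since $\psi_1+\dots+\psi_g=0$, we get $\psi_1(z)=0$, so $U$ carries $z$. But $|U|\le2h\le d-2$, a contradiction. □

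## 4 The Upper Bounds

Let $Q=F\cap P$, with $F$ generic. For each edge of $Q$ choose a facet of $P$ that contains it; these facets are distinct. Some vertex is missed by at least a $1/n$ fraction of them, and after a cyclic shift it is $v_n$. Let $X$ be the set of chosen facets that miss $v_n$. It suffices to bound $|X|$.

By Gale's criterion, a facet $x\in X$ consists of $m$ disjoint *pairs* $\{x_j,x_j+1\}$. We identify it with the increasing sequence $(x_1,\dots,x_m)$, and we place it on $\partial Q$, at the midpoint of its edge.

We will define certain configurations in $X$, called stars, that depend on a parameter $r\ge1000$. The Patchwork Lemma limits the number of stars, while a large set $X$ must contain many of them.

### 4.1 Stars and Covers

**Definition 4.1 (Pinches and stars)**
Let $x,x'\in X$. A *pinch* of $x$ by $x'$ is a pair of indices $a<b$ such that
$$x'_a>x_a,\qquad x'_j=x_j\ \text{ for } a<j<b,\qquad x'_b<x_b.$$
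We say that $x'$ *squeezes* $x$ on an interval $B\subseteq[m]$ if $B$ contains at least five pinches.

Let $B_1,\dots,B_r\subseteq[m]$ be disjoint intervals. A *star* is a tuple $(x;x^1,\dots,x^r)$ of members of $X$ such that $x^i$ squeezes $x$ on $B_i$, and agrees with $x$ on every $B_{i'}$ with $i'\ne i$. Its *hub* is $x$. Its *pattern* consists of the intervals $B_i$ and the restrictions $x|_{B_i}$.

Fix a set $\mathcal G$ of stars that have the same pattern and lie on pairwise disjoint closed arcs of $\partial Q$. Consider a subset $Y\subseteq\mathcal G$ with $|Y|\ge4$, and divide it into four consecutive *quarters*, as equal in size as possible.

Choose four points of $\partial Q$ that separate the quarters, and let $z$ be a common point of the two diagonals between them. A closed halfplane that contains $z$ contains an endpoint of each diagonal. So it contains an arc of $\partial Q$ between these two points, and hence a whole quarter. It follows that *the union of any four facets, one from each quarter, carries $z$.*

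A *feature* is a function on $\mathcal G$. A value of a feature is *recurrent* if it occurs in all four quarters.

A *cover* is a partition of $[n]$ into intervals, together with a choice of four hubs for each interval, one from each quarter. The *cost* of an interval is 1 plus the number of distinct pairs of its four hubs that meet it. The cost of the cover is the sum of these costs.

**Lemma 4.2 (Covers are expensive)**
*If the feature $x^i|_{B_i}$ has a recurrent value for $k\ge1$ indices $i$, then every cover has cost at least $m+2+k$.*

**Proof.** Assign to each interval of the cover the union of its four hubs, and mark all pairs that were counted in its cost. The number of intervals plus the number of marks is at most the cost of the cover. We lower this bound by 1 for each of the $k$ indices $i$.

Let $x|_{B_i}$ be the common restriction of the hubs, and let $x'$ be a recurrent value of $x^i|_{B_i}$. Choose five pinches $a_1<b_1<\dots<a_5<b_5$ in $B_i$, and put
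$$V_i:=[\,x_{a_1}+1,\ x_{b_5}\,].$$
These intervals are disjoint for different $i$, and they do not contain $n$. Now make three changes.

1. Cut $V_i$ out of the old intervals and make it a new one. Assign to it the union of four facets $x^i$, one from each quarter, that have the value $x'$ on $B_i$. This adds at most 2 intervals.
2. Delete the marks $\{x_j,x_j+1\}$ for $a_1<j<b_5$. These $b_5-a_1-1$ pairs were marked, since they belong to every hub, and they lie inside $V_i$.
3. Add the five *long* marks $\{x_{a_p}+1,\,x_{b_p}\}$. Also mark $\{x'_j,x'_j+1\}$ for each $j\in[a_1,b_5]$ other than the ten indices $a_p,b_p$. This adds at most $b_5-a_1-4$ marks.

The net change is at most $-1$. The long marks are pairwise disjoint, and all other marks have empty interior. It remains to verify (1).

Consider a facet that agrees with the hubs on $B_i$. Its vertices in the interior of the $p$-th long mark of $V_i$ belong to pairs with $a_p<j<b_p$. There $x_j=x'_j$, so these pairs are marked. This applies to all hubs, and to all facets $x^{i'}$ with $i'\neq i$. So if $x\in S\setminus U$ lies in $I$, then $S$ is the set assigned to the interval $V_i$ that contains $x$.

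Conversely, a vertex of a hub in its own (old) interval is still marked. For the four facets assigned to $V_i$, the pairs with index $a_p$ or $b_p$ lie in $[x_{a_p}+1,x_{b_p}]$. Their other pairs with index in $[a_1,b_5]$ are marked. Their remaining pairs can meet $V_i$ only within the first or the last long mark. So all their vertices in $V_i$ belong to $U\cup I$.

Thus Lemma 3.1 applies, and gives the claim. □

### 4.2 Counting Stars

A cheap cover can be built from a hub most of whose features have recurrent values. To find such a hub, we pass to a subset $Y$ on which the features say little about the quarter.

Let $\mathcal F$ be a set of features that includes the $r$ features $x^i|_{B_i}$. Let $\beta\ge0$ be a function on the nonempty subsets of $\mathcal G$ that does not decrease when one passes to a subset. Write $\mathbb H_Y(f)$ for the entropy of $f$ under the uniform distribution on $Y$. Choose a nonempty $Y\subseteq\mathcal G$ that maximizes
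$$\Psi(Y):=\log|Y|-\frac{1000}{r}\sum_{f\in\mathcal F}\mathbb H_Y(f)+\beta(Y).$$

Suppose that $Y$ is partitioned into classes $Y_j$ of relative sizes $p_j$, and let $C$ be the class of a random member of $Y$. Averaging the inequalities $\Psi(Y_j)\le\Psi(Y)$ gives
$$\frac{1000}{r}\sum_{f\in\mathcal F}\mathbb I(f;C)+\sum_jp_j\big(\beta(Y_j)-\beta(Y)\big)\ \le\ \mathbb H(C), \tag{2}$$
where $\mathbb I$ denotes mutual information. All terms on the left are nonnegative.

**Lemma 4.3** *If $|Y|\ge6|\mathcal F|$, then $Y$ contains a star with the following property. If $\nu$ is the number of features whose value at this star is not recurrent, then every cover costs more than $m+100(\nu+1)$.*

**Proof.** Let $C$ be the quarter. Each quarter has relative size at most $\frac14+\frac1{|Y|}$, so $\mathbb H(C)\ge2-6/|Y|$. Given a non-recurrent value of $f$, the entropy of $C$ is at most $\log3<1.6$. Hence
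$$\mathbb I(f;C)\ \ge\ 0.4\cdot\Pr(\text{the value of $f$ is not recurrent})-6/|Y| .$$
By (2), the left sides sum to at most $r/500$. So some star has $\nu\le r/200+2.5$. By Lemma 4.2 every cover costs at least $m+2+r-\nu$, which exceeds $m+100(\nu+1)$ for $r\ge1000$. □

**Proposition 4.4 (There are few stars)**
*With absolute implied constants,*
$$\text{(i)}\quad\log|\mathcal G|=O\Big(\frac{m\log^2n}{r}+\log n\Big),\qquad\quad \text{(ii)}\quad\log|\mathcal G|=O\Big(\frac{m\log m\log n}{r}+m^3\Big).$$

**Proof.** In each case we specify $\mathcal F$ and $\beta$, and assume that $|Y|\ge6|\mathcal F|$. From the hub $x$ of the star in Lemma 4.3 we then build a cover of cost at most $m+100(\nu+1)$. This contradiction shows that $|Y|<6|\mathcal F|$, and so $\Psi(\mathcal G)\le\Psi(Y)$ yields
$$\log|\mathcal G|\ \le\ \frac{1000}r\sum_{f\in\mathcal F}\mathbb H_{\mathcal G}(f)+\max\beta+\log(6|\mathcal F|). \tag{3}$$
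The $r\le m$ features $x^i|_{B_i}$ contribute at most $m\log n$ to the sum.

**(i)** Take $\beta=0$. Bisect $[n]$ repeatedly down to single elements. For each interval $A$ of the resulting binary tree, take as a feature the set of pairs of the hub that meet $A$.

If a pair $e$ belongs to a random hub with probability $p_e$, then $\sum p_e=m$. By concavity, the indicators of these events have entropies that sum to $O(m\log n)$. Each pair meets $O(\log n)$ intervals of the tree. So the sum in (3) is $O(m\log^2n)$.

Descend the tree, stopping at leaves and at intervals whose feature has a recurrent value at $x$. This partitions $[n]$ into $g\le\nu+1$ intervals. For an interval with a recurrent value, choose four hubs with this value. Altogether these intervals count at most $m+g$ pairs. Each remaining interval is a single element, which meets at most two pairs for any choice of hubs. The cost is at most $m+4g$.

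**(ii)** Put $x_0:=0$ and $x_{m+1}:=n+1$. Bisect the real interval $[0,m+1]$ repeatedly at integers, down to the leaves $[j,j+1]$. For each node $[j,j']$, take the feature $(x_j,\dots,x_{j'})$ of the hub. The sum in (3) is $O(m\log m\log n)$.

Call $j\in[m-1]$ a *cut* of $Y$ if $\max_Yx_j<\min_Yx_{j+1}$. Let $\beta(Y)$ be $300m^2$ times the number of cuts.

*Two sets of hubs for later use.* If $j$ is not a cut of the maximizer $Y$, then it becomes one on the event $x_j\le v<x_{j+1}$, for any integer $v$. By (2), this event has probability at most $1/(300m^2)$.

The cuts divide $[m]$ into *groups*. The *span* of a hub $x'$ on a group $[j,j']$ is the half-open interval $[x'_j,x'_{j'})$. Spans on different groups are disjoint. Each quarter has relative size at least $1/5$, so the span of a random hub of a quarter contains a given $v$ with probability at most $1/(60m)$.

Choose eight hubs independently, two from each quarter. If two spans intersect, then one contains the left endpoint of the other. So the probability of any intersection is at most $\binom82\cdot m\cdot 2/(60m)<1$. We thus obtain two quadruples of hubs, each with one hub from every quarter, all of whose spans are pairwise disjoint.

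*The cover.* Descend the tree as in (i), stopping at no more than $\nu+1$ nodes $[j,j']$. The corresponding sets $[x_j,x_{j'})\cap[n]$ partition $[n]$; we omit empty ones. If the value at a node is recurrent, choose four hubs with this value. Only their common pairs with index in $[j,j')$ meet the interval. So these nodes count at most $m$ pairs in total.

Otherwise the node is a leaf, with interval $A=[x_j,x_{j+1})\cap[n]$. If a hub $x'$ of $Y$ has $x'_k\in A$, then $k$ belongs to the group of $j$ or to that of $j+1$. On these groups, the spans of our eight hubs have at most 32 endpoints (empty spans included). Subdivide $A$ at these points into at most 33 intervals $[a,b)$.

Each of the spans either contains $[a,b)$ or misses it, and at most one contains it. Choose a quadruple whose spans all miss it. If one of its hubs has $x'_k\in[a,b)$, then $k$ is the last index of its group, and so $x'_k=a$. Hence only the pairs $\{a-1,a\}$ and $\{a,a+1\}$ can be counted, and $A$ costs at most 99.

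The total cost is at most $m+99(\nu+1)$. □

### 4.3 Finding Stars

Let $N_0\ge1$ be an integer that bounds $|\mathcal G|$ for all patterns and all $\mathcal G$ as above.

For $x\in Z\subseteq X$, call an interval $B\subseteq[m]$ *rigid for $x$ in $Z$* if no member of $Z$ squeezes $x$ on $B$. Rigidity passes to subintervals of $B$ and to subsets of $Z$. The *width* $\operatorname{wd}(Z)$ is the least $g$ such that for each $x\in Z$, the set $[m]$ has a partition into $g$ intervals that are rigid for $x$ in $Z$. Thus $\operatorname{wd}(Z)\le m$.

**Lemma 4.5** *Let $Z\subseteq X$ be nonempty.*
(i) *There are at most $n^{20}$ pairs $(B,x|_B)$ such that $B$ is rigid for $x$ in $Z$. In particular, $|Z|\le n^{20\operatorname{wd}(Z)}$.*
(ii) *If $\operatorname{wd}(Z)\ge4r$, then some $Z'\subseteq Z$ has $\operatorname{wd}(Z')\le0.8\operatorname{wd}(Z)$ and $|Z'|\ge|Z|/(N_0n^{120r})$.*

**Proof.** (i) Fix $B$, and encode each rigid restriction $x|_B$ by the set $\{(j,v)\in B\times[n]:x_j\ge v\}$. Suppose that these sets shatter ten elements. The elements then have distinct indices $j_1<\dots<j_{10}$, and there are $x,x'$ such that $x'-x$ has the signs $+,-,\dots,+,-$ at these indices. So $x'$ squeezes $x$, a contradiction.

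By the Sauer–Shelah lemma [11], there are thus at most $(mn+1)^9\le n^{18}$ rigid restrictions to $B$. There are at most $n^2$ intervals $B$.

(ii) Put $g:=\operatorname{wd}(Z)$ and $M:=N_0n^{40r}+1$. If $|Z|<M$, take a single facet for $Z'$. Otherwise divide $Z$ into $M$ consecutive *windows* along $\partial Q$, each of size at least $|Z|/(2M)$.

For each $x\in Z$, take a partition into $g$ rigid intervals and join neighbors to form $\lfloor g/2\rfloor\ge 2r$ *blocks* of two intervals each. Let $\mathcal T$ be a set of $2r-1$ blocks and $B$ a further block. Call $(\mathcal T,B)$ *loose* if some facet in the window of $x$ agrees with $x$ on all blocks of $\mathcal T$ and squeezes $x$ on $B$. We count such pairs in two ways, as in the sampling lemma of Gärtner & Welzl [5].

If at least half of them are loose, then some set of $2r$ blocks has $r$ members that are each loose with respect to the others. In this case $x$ is the hub of a star inside its window. By (i), such stars have at most $n^{40r}$ patterns. By the choice of $M$, there is a window in which this case occurs for no $x$.

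For each $x$ in that window, choose $\mathcal T$ such that $(\mathcal T,B)$ is loose for at most half of the other blocks $B$. By (i), the label $(\mathcal T,x|_{\mathcal T})$ takes at most $n^{40(2r-1)}$ values. Let $Z'$ be a largest set of facets in the window with the same label. It has the required size.

For $x\in Z'$, the blocks of $\mathcal T$ and the blocks that are not loose are rigid in $Z'$. These are at least half of all blocks. Hence $\operatorname{wd}(Z')\le g-(g-1)/4\le0.8g$. □

**Proof of Theorem 1.2.** By Lemma 2.1 we may assume $d=2m$. After $O(\log m)$ applications of Lemma 4.5(ii) to $X$, the width is below $4r$. Lemma 4.5(i) then gives
$$\log|X|=O\big(\log m\cdot(\log N_0+r\log n)\big).$$
For the first bound, use Proposition 4.4(i) with $r=1000+\lceil\sqrt{m\log n}\,\rceil$. For the second, use Proposition 4.4(ii) with $r=1000+\lceil\sqrt{m\log m}\,\rceil$. □

## 5 Large Shadows

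Fix $L\ge2$, and put $R:=L^2$ and $m:=RL$. We index the coordinates of $\mathbb R^m$ by $(i,l)\in[R]\times[L]$, and also by $k=(i-1)L+l$. Let
$$E:=\{\xi\in\mathbb R^R:\xi_1+\dots+\xi_R=0\},$$
with coordinates $\xi_1,\dots,\xi_{R-1}$. A linear map $\pi\colon E\to\mathbb R^m$ is thus a matrix with rows $\pi_{il}$.

### 5.1 From Convex Functions to Cyclic Polytopes

Given $\pi$, a nonzero vector $\tau\in\mathbb R^m$, and convex piecewise linear functions $f_{il}\colon\mathbb R\to\mathbb R$, we call $u\in\mathbb R^m$ a *solution* if there are $s,t\in\mathbb R$ and $\xi\in E$ such that, for all $i$ and $l$,
$$u_{il}=\tau_{il}\,t+\pi_{il}\xi+\sum_{b<l}f_{ib}(u_{ib}),\qquad\quad \sum_{b=1}^Lf_{ib}(u_{ib})=s+\xi_i. \tag{4}$$
A *box* is a product of maximal open intervals of linearity, one for each $f_{il}$.

**Proposition 5.1** *There is a matrix $\pi$ with algebraically independent entries for which the following holds. Suppose that each $f_{il}$ has at most $p$ pieces, that all slopes exceed $-1$, and that $N$ boxes contain solutions. Then $H_{\rm cyc}(d,n)\ge N$ for all $d\ge2m$ and $n\ge mp+d$.*

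**Proof.** *The matrix.* Take a positive sequence of vectors $\gamma_{il}\in\mathbb R^{m+1}$, for $i\in[R]$ and $0\le l\le L$, in lexicographic order. Put
$$q_{il}:=(-1)^{(i-1)L+l}\gamma_{il},\qquad e_{il}:=q_{il}-q_{i,l-1}\quad(l\ge1).$$
For $k=(i-1)L+l$ with $l\ge1$, and any number $\vartheta$, we then have
$$e_k+\vartheta q_k=(-1)^k\big(\gamma_{i,l-1}+(1+\vartheta)\gamma_{il}\big). \tag{5}$$

If all $\vartheta_k>-1$, then
$$\det(e_1+\vartheta_1q_1,\ \dots,\ e_m+\vartheta_mq_m,\ q_{iL}) \tag{6}$$
is nonzero, and its sign does not depend on $i$. To see this, move the last column directly behind column $iL$. The sign $(-1)^{m-iL}$ of this move cancels the dependence of $q_{iL}=(-1)^{iL}\gamma_{iL}$ on $i$. Multilinear expansion then gives nonnegative terms, at least one of them positive.

So the $e_k$ span a hyperplane, and all $q_{iL}$ lie on one side of it. After scaling $\gamma_{i0},\dots,\gamma_{iL}$ by a positive factor for each $i$, the $q_{iL}$ are congruent modulo this hyperplane. Define $\pi$ by
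$$\sum_i\xi_iq_{iL}=-\sum_k(\pi_k\xi)\,e_k\qquad\text{for }\xi\in E.$$

Now keep the $e_k$ fixed, and move $q_{1L},\dots,q_{R-1,L}$ slightly, parallel to the hyperplane. The resulting $\gamma_{il}$ still form a positive sequence, while $\pi$ ranges over an open set. So its entries can be made algebraically independent.

*The polytope.* Choose a solution in each of the $N$ boxes. For each $k$, choose a finite set $D_k\subset\mathbb R$ that consists of the breakpoints of $f_k$ and of further points beyond the breakpoints and the solutions, at least one on each side. Arrange that $\sum|D_k|=n-(d-2m)$.

Let $\delta_1,\dots,\delta_{d-m}$ be the unit vectors of $\mathbb R^{d-m}$. Consider the following $n$ vectors in $\mathbb R^{d-m}\times\mathbb R^{m+1}$, ordered by $k$ and then by $u$:
$$\big(\delta_k,\ ue_k+f_k(u)q_k\big)\quad(k\le m,\ u\in D_k),\qquad\quad(\delta_k,0)\quad(k>m).$$

We claim that all their nonzero maximal minors have the same sign. Such a minor uses every $k$. Among the columns that belong to $k$, keep the first one and replace the others by consecutive differences. These differences are positive multiples of vectors $(0,e_k+\vartheta q_k)$, where the secant slopes $\vartheta>-1$ are nondecreasing.

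Move the first columns to the front. This produces a sign $(-1)^{d-m-k}$ for each difference that belongs to $k$, which cancels the sign in (5) up to a global constant. There are at most two differences for each $k$, and two of them contribute $(\vartheta'-\vartheta)\,\gamma_{i,l-1}\wedge\gamma_{il}$ with $\vartheta'\ge\vartheta$. So what remains is a nonnegative combination of minors of the sequence $\gamma$. This proves the claim.

*The plane.* Put $q:=\sum_iq_{iL}$. Let $\mathcal L$ be the 3-dimensional space spanned by $(\sum\delta_k,0)$, $(0,\sum\tau_ke_k)$ and $(0,q)$. Since $q_{il}=q_{iL}-\sum_{b>l}e_{ib}$, every solution satisfies
$$\sum_k\big(u_ke_k+f_k(u_k)q_k\big)=\sum_k(\tau_kt+\pi_k\xi)e_k+\sum_i(s+\xi_i)q_{iL}=t\sum_k\tau_ke_k+sq .$$
So each chosen solution gives a point of $\mathcal L$ that is a strictly positive combination of $d$ of our vectors. These are two consecutive vectors for each $k\le m$, and the last $d-2m$ vectors. By (6), they form a basis together with $(0,q)$.

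In particular our sequence spans, and after a reflection it is nonnegative. Perturb it to a positive sequence by Lemma 2.2(ii). By Gale's criterion, the $N$ sets of $d$ vectors become distinct facets. The space $\mathcal L$ still crosses their relative interiors transversally. So it defines a plane section with at least $N$ edges. □

### 5.2 Alignment

We want the solutions of (4) to count through all words of length $L$, where $u_{il}$ records the $l$-th letter. When a higher letter changes, the coordinates for the lower letters should return to their starting points. The $R-1$ parameters $\xi$ are too few to achieve this. They do suffice to confine these coordinates to *few* starting points. The polynomial sets that we use for this are those of interference alignment [3, 8].

**Lemma 5.2 (Alignment Lemma)**
*Let $\pi$ have algebraically independent entries. There is an integer $A$, depending only on $L$, such that for every $K=N^A$ with an integer $N\ge2$ there are*

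- *a set $\mathcal A$ of $K$ letters,*
- *maps $\kappa_1,\dots,\kappa_R$ on $\mathcal A$, with $|\kappa_i(\mathcal A)|^{L-1}\le R^AK$, and*
- *vectors $\xi(a,\pi')\in E$ for $a\in\mathcal A$, which depend continuously on a matrix $\pi'$,*

*with the following properties.*

(i) *For all $\pi'$, $i$ and $l$, the number $\pi'_{il}\,\xi(a,\pi')$ depends only on $\kappa_i(a)$.*
(ii) *For $\pi'=\pi$, each such number determines $\kappa_i(a)$, and the vectors $\xi(a,\pi)$ are distinct.*

**Proof.** Take $V:=m(R-1)$ variables $Z_{ilj}$, one for each matrix entry. Choose $D$ with $(1+1/D)^V\le1+1/L$, and put $A:=(R-1)D^V$.

Let $\mathcal A$ consist of all tuples $a=(a_1,\dots,a_{R-1})$ of polynomials that have degree less than $D$ in each variable and coefficients in $\{0,\dots,N-1\}$. Define
$$\kappa_i(a):=(\kappa_{i1},\dots,\kappa_{iL}),\qquad\text{where }\ \kappa_{ib}:=\sum_jZ_{ibj}\,a_j .$$
These polynomials have degree at most $D$ in each variable, and coefficients below $RN$. So $|\kappa_i(\mathcal A)|\le(RN)^{L(D+1)^V}$. The required bound follows from
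$$L(L-1)(D+1)^V\le(L^2-1)D^V=A.$$

Let $\Theta$ be an $L\times L$ matrix whose entries are algebraically independent over $\mathbb Q(\pi)$. Given $\pi'$, define the matrix $\zeta$ by $\pi'_{il}=\sum_b\Theta_{lb}\zeta_{ib}$, and put $\xi_j(a,\pi'):=a_j(\zeta)$ for $j<R$. Then
$$\pi'_{il}\,\xi(a,\pi')=\sum_b\Theta_{lb}\,\kappa_{ib}(\zeta),$$
which proves (i). For $\pi'=\pi$, the entries of $\zeta$ and $\Theta$ generate the same field as those of $\pi$ and $\Theta$. They are equal in number, so they are algebraically independent. This proves (ii). □

### 5.3 The Construction

**Proposition 5.3** *For $\pi$, $A$ and $K$ as in Lemma 5.2, there are $\tau\neq0$ and convex piecewise linear functions $f_{il}$, each with at most $R^AK(K+1)$ pieces and with slopes exceeding $-1$, such that at least $K^L$ boxes contain solutions.*

**Proof.** *Scales.* Choose a linear function $\eta$ on $E$ for which the numbers $x(a):=\eta(\xi(a,\pi))$ are distinct. Let $J$ be a compact interval that contains them in its interior. Put
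$$S_a(y):=\Lambda\big(2x(a)y-x(a)^2\big).$$
We have $S_a(x(a))-S_{a'}(x(a))=\Lambda(x(a)-x(a'))^2$. So we can fix $\Lambda$ so large that, for all $i$ and all $a'\ne a$,
$$S_a(x(a))+\xi_i(a,\pi)\ >\ S_{a'}(x(a))+\xi_i(a',\pi). \tag{7}$$

From now on, $O(\cdot)$ and $o(\cdot)$ refer to a parameter $T\to\infty$, with all previous data fixed. Put
$$\sigma_1:=1,\qquad\rho_l:=T\sigma_l^2,\qquad\sigma_{l+1}:=T^2\rho_l,\qquad\tau_{il}:=\tau_l:=\rho_l/T^l .$$
For $c\in[L]$, let $\pi^c$ be the matrix with rows $\pi_{il}+(\tau_lT^c/\sigma_c)\,\eta$ for $l<c$, and $\pi_{il}$ for $l\ge c$. The coefficient of $\eta$ is at most $1/T$, so $\pi^c\to\pi$. Write
$$\xi^c(a):=\xi(a,\pi^c),\qquad x^c(a):=\eta(\xi^c(a))=x(a)+o(1).$$

For a word $(a_1,\dots,a_L)\in\mathcal A^L$ define
$$\xi:=\sum_c\sigma_c\,\xi^c(a_c),\qquad y_l:=\sum_{c\le l}T^{c-l}x^c(a_c),\qquad t:=T^Ly_L .$$
Then $y_l=x(a_l)+o(1)$ and $y_{l-1}=T(y_l-x^l(a_l))$. By the definition of $\pi^c$,
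$$\tau_lt+\pi_{il}\xi\ =\ \rho_ly_l+O(\sigma_l)+\sum_{c>l}\sigma_c\,\pi^c_{il}\,\xi^c(a_c). \tag{8}$$

Fix $i$, and drop it from the notation for $f$ and $u$. The *$l$-address* of the word is $(\kappa_i(a_{l+1}),\dots,\kappa_i(a_L))$. For $l\ge1$ there are at most $R^AK$ such addresses. By Lemma 5.2(i), the last sum in (8) depends only on the $l$-address.

*The induction.* We construct $f_1,\dots,f_L$ in turn. For each word put $h_0:=0$ and
$$u_l:=\tau_lt+\pi_{il}\xi+h_{l-1},\qquad h_l:=h_{l-1}+f_l(u_l).$$
We maintain the following properties for large $T$.

(a) The function $f_l$ is convex, has at most $K+1$ pieces per $l$-address, and has slopes $O(1/T)$.

(b) The point $u_l$ has distance at least 1 from the breakpoints of $f_l$, and the piece that contains it determines $a_l$.

(c) We have
$$h_l=\sum_{c\le l}\sigma_c\big(S_{a_c}(y_c)+\xi^c_i(a_c)\big)+\lambda_ly_l+\mu_l+o(1),$$
where $\lambda_l=O(\sigma_l)$ and $\mu_l$ depend only on the $l$-address, and $\lambda_L=\mu_L=0$.

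Start with $\lambda_0=\mu_0=0$, and suppose that $f_1,\dots,f_{l-1}$ are given. If two words have the same $c$-address, where $c\ge l$, then by (8) their values of $\tau_bt+\pi_{ib}\xi$ differ by $O(\sigma_c)$ for all $b<l$. By (a), it follows that
$$\text{their values of } h_{l-1}\text{ differ by } o(\sigma_c). \tag{9}$$

For each $l$-address $\alpha$, choose a word with this address. Let $h^\alpha$ be its value of $h_{l-1}$, and let $U^\alpha$ be $h^\alpha$ plus the last sum in (8). By (8) and (9), all words with address $\alpha$ satisfy
$$u_l=U^\alpha+\rho_ly_l+O(\sigma_l). \tag{10}$$

Consider two different $l$-addresses, and let $c>l$ be the last place where they differ. By Lemma 5.2(ii), continuity and (9), their values of $U^\alpha$ differ by at least a positive constant times $\sigma_c$. Since $\rho_l=o(\sigma_c)$, the intervals $U^\alpha+\rho_lJ$ are pairwise disjoint.

For fixed $\alpha$ and each letter $a$, define the affine function
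$$G_a(y):=\sigma_l\big(S_a(y)+\xi_i^l(a)\big)-T\lambda_{l-1}\big(y-x^l(a)\big)-\mu_{l-1},$$
where $\lambda_{l-1}$ and $\mu_{l-1}$ are taken at the address $(\kappa_i(a),\alpha)$. The last two terms are there to cancel $\lambda_{l-1}y_{l-1}+\mu_{l-1}$ in (c).

By (c) and (9), both $T\lambda_{l-1}$ and $\mu_{l-1}-h^\alpha$ are $o(\sigma_l)$. Hence $(G_a+h^\alpha)/\sigma_l$ converges to $S_a+\xi_i(a,\pi)$. By (7), the convex function $G^\alpha:=\max_aG_a$ agrees with $G_a$ on a fixed neighborhood of $x(a)$. The slopes of all $G^\alpha$ are smaller in absolute value than some $\Delta=O(\sigma_l)$.

Number the intervals $U^\alpha+\rho_lJ$ from left to right by $j=0,1,2,\dots$. On the $j$-th interval define
$$f_l(U^\alpha+\rho_ly):=G^\alpha(y)+\lambda_ly+\mu_l\quad(y\in J),\qquad\text{with }\lambda_l:=2j\Delta .$$
Take $\mu_l:=0$ for $j=0$. Choose the other values of $\mu_l$ in turn, so that the segment from the $j$-th graph to the next one has slope $(2j+1)\Delta/\rho_l$. Use these segments in between, and extend linearly at both ends.

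The resulting function is convex, with slopes $O(\sigma_l/\rho_l)$, so (a) holds. Property (b) follows from (10), since $\sigma_l/\rho_l\to0$ and $\rho_l\to\infty$. Again by (10),
$$f_l(u_l)=G_{a_l}(y_l)+\lambda_ly_l+\mu_l+O(\sigma_l^2/\rho_l),$$
where the error is $O(1/T)$. Adding $h_{l-1}$ gives (c). For $l=L$ there is only one address, so $\lambda_L=\mu_L=0$.

*Exact solutions.* Carry out this construction for every $i$. Each word then gives a point $u\in\mathbb R^m$ that satisfies the first equations of (4). By (c), it satisfies the second ones up to $o(1)$, with $s:=\sum_c\sigma_cS_{a_c}(y_c)$, which does not depend on $i$.

Keep $t$ fixed. For $u'\in\mathbb R^m$, let $\bar\xi(u')$ be the orthogonal projection of the vector $(\sum_lf_{il}(u'_{il}))_i$ to $E$. Define $\Phi\colon\mathbb R^m\to\mathbb R^m$ by
$$\Phi(u')_{il}:=\tau_lt+\pi_{il}\bar\xi(u')+\sum_{b<l}f_{ib}(u'_{ib}).$$
Its fixed points are solutions. It has Lipschitz constant $O(1/T)$, and it moves $u$ by $o(1)$. So it has a fixed point at distance $o(1)$ from $u$. By (b), this solution lies in the same box as $u$, and different words give different boxes. □

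**Proof of Theorem 1.3.** Take $\pi$ from Proposition 5.1. For large $n$, let $K=N^A$ be maximal with $mR^AK(K+1)+d\le n$. Then $K=\Omega(\sqrt n)$, and Propositions 5.1 and 5.3 give
$$H_{\rm cyc}(d,n)\ \ge\ K^L\ =\ \Omega(n^{L/2}).\qquad\square$$
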